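# A ONE-STEP ESTIMATE FOR IMPLICIT AND EXPLICIT VISCOSITY METHODS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorems of Ansari, Babu and Zeeshan for viscosity methods with a weak contraction on a finite dimensional Hadamard manifold. The underlying monotone vector field is assumed to have a zero and everywhere defined resolvents. We prove one estimate for a single viscosity step, from which the convergence of the implicit, explicit and inexact methods follows in a few lines each. The proof uses no asymptotic regularity, no comparison of resolvents of different orders, no auxiliary iteration and no lemma on real sequences. For the explicit method, the weights $\alpha_n\in[0,1]$ and the resolvent parameters $\lambda_n>0$ need only satisfy $\sum\alpha_n=+\infty$ and $\alpha_n/\lambda_n^2\to0$.

**Key Words and Phrases:** Hierarchical variational inequalities, viscosity methods, weak contractions, Hadamard manifolds, monotone vector fields.

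**2020 Mathematics Subject Classification:** 47J25, 47J20, 47H05, 49J40, 58C30.

## 1. Introduction

In a hierarchical variational inequality, the constraint set is known only as the solution set of another problem, such as the set of zeros of a monotone operator. Bilevel variational inequalities and bilevel convex programs are typical instances. The viscosity method of Moudafi [11] solves such problems without projecting onto the constraint set. Its proximal form was studied in Banach spaces by Sahu and Yao [14], and related methods on Hadamard manifolds appear in [2, 3].

Ansari, Babu and Zeeshan [4] considered a weak contraction $f$ and a monotone vector field $A$ with a zero on a finite dimensional Hadamard manifold $\mathbb M$, with resolvents $J_\lambda^A:\mathbb M\to\mathbb M$. Their main result [4, Theorem 5.2] states that the iteration
$$x_{n+1}=J^A_{\lambda_n}\big(\exp_{x_n}\alpha_n\exp_{x_n}^{-1}f(x_n)\big)$$
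converges to a solution of the associated hierarchical problem if $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=+\infty$, $\inf\lambda_n>0$ and
$$\frac{|\alpha_n-\alpha_{n-1}|}{\alpha_n}\to0,\qquad \frac{|\lambda_n-\lambda_{n-1}|}{\alpha_n}\to0. \tag{1.1}$$
Their proof establishes boundedness and then $d(x_{n+1},x_n)\to0$. It locates the cluster points by Yosida approximations, and concludes with comparison triangles and a recursion lemma from [1]. Two implicit methods and an inexact method are treated by further arguments [4, Theorems 4.2 and 5.6].

The shortest alternative known to us has two stages. The first treats constant $f$. This was done without (1.1) by Aoyama and Toyoda [5] in Banach spaces and by Sipoş [16, Theorem 3.4 and Corollary 3.5] in complete CAT(0) spaces. It requires a comparison of resolvents of different orders and a case distinction based on the sequence lemmas of Xu [20] and Maingé [10]. A lemma of Saejung and Yotkaew [13] combines these two lemmas; see also [6, Lemma 2.2]. The second stage passes to general $f$ by comparison with an auxiliary iteration. This is Suzuki's reduction [18], adapted to weak contractions in [17] and to geodesic spaces in [8].

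The purpose of this paper is to replace both stages by one statement about a single step (Lemma 4.2). Given a ball around the solution, there is $\delta>0$ such that every step with weight $t\le\delta\lambda^2$ either ends in that ball or reduces the distance to the solution by at least $\delta t$. The starting point is arbitrary, so the statement applies to fixed points and orbits alike, and no bound on them is needed in advance. The idea of examining only those steps at which the distance fails to drop comes from [10, 13]. Like [4], and unlike [5, 16], we use finite dimensionality.

The paper is arranged as follows. Section 2 contains the geometric tools, and Section 3 states the problem and shows that it has exactly one solution. In Section 4, we prove the estimate and apply it to the implicit methods. Section 5 treats the explicit method and its inexact version. Section 6 gives two examples concerning the hypotheses.

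## 2. Preliminaries

### 2.1. Basic facts from manifolds

Throughout, $\mathbb M$ is a finite dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold with sectional curvature at most zero. Its distance is denoted by $d$. The following textbook facts (see [15]) are the only results that we use without proof.

(a) Closed bounded sets are compact. Each $\exp_x:T_x\mathbb M\to\mathbb M$ is a diffeomorphism, $\|\exp_x^{-1}y\|=d(x,y)$, and two points are joined by a unique geodesic.

(b) The distance is smooth off the diagonal, and the gradient of $d(\cdot,y)$ at $x\ne y$ is $-\exp_x^{-1}y/d(x,y)$.

(c) For any geodesics $\gamma_1,\gamma_2$, the function $s\mapsto d(\gamma_1(s),\gamma_2(s))$ is convex.

(d) For all $x,y,z\in\mathbb M$,
$$d^2(y,z)+d^2(y,x)-2\langle\exp_y^{-1}z,\exp_y^{-1}x\rangle\le d^2(z,x). \tag{2.1}$$

Let $x\neq y$, $u\in T_x\mathbb M$ and $v\in T_y\mathbb M$. The function $g(s)=d(\exp_xsu,\exp_ysv)$ is convex by (c), so $g(0)\le g(1)-g'(0)$. By (b), this reads
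$$d(x,y)\le d(\exp_xu,\exp_yv)+\frac{\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle}{d(x,y)}. \tag{2.2}$$
This is the usual link between monotonicity and nonexpansiveness; compare [9].

### 2.2. Basic facts from nonlinear analysis

**Definition 2.1.** [1] A mapping $f:\mathbb M\to\mathbb M$ is a *weak contraction* if
$$d(f(x),f(y))\le d(x,y)-\psi(d(x,y)),\quad\forall x,y\in\mathbb M,$$
for some continuous nondecreasing $\psi:[0,+\infty)\to[0,+\infty)$ which vanishes exactly at $0$ and tends to $+\infty$ at infinity. We call $\psi$ a *comparison function*.

The next result is due to Rhoades [12]. In our setting, the minimization argument familiar from Edelstein's theorem [7] proves it.

**Lemma 2.2.** *A weak contraction $f:\mathbb M\to\mathbb M$ has exactly one fixed point.*

*Proof.* Fix $o\in\mathbb M$. The continuous function $h(x)=d(x,f(x))$ satisfies $h(x)\ge\psi(d(x,o))-h(o)$ by the triangle inequality, so it attains its minimum at some $x$. Since $h(f(x))\le h(x)-\psi(h(x))$, we get $h(x)=0$. Uniqueness is immediate from the definition. □

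## 3. Formulation of the Problem

A set-valued vector field $A:\mathbb M\rightrightarrows T\mathbb M$, with $A(x)\subseteq T_x\mathbb M$, is *monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0,\quad\forall x,y\in\mathbb M,\ u\in A(x),\ v\in A(y).$$
Its *resolvent* of order $\lambda>0$ is
$$J^A_\lambda(z)=\{y\in\mathbb M:\exp_y^{-1}z\in\lambda A(y)\}.$$

**Standing assumptions.** In Sections 3–5, $f:\mathbb M\to\mathbb M$ is a weak contraction with comparison function $\psi$, the field $A$ is monotone, $Z:=A^{-1}(\mathbf 0)\ne\emptyset$, and $J^A_\lambda(z)\neq\emptyset$ for all $z\in\mathbb M$ and $\lambda>0$.

These are the assumptions of [4]. The last one is tacit there: the resolvents are used as mappings defined on all of $\mathbb M$, for instance in [4, Lemma 3.9 and Proposition 4.1]. Example 6.1 shows that it cannot simply be deleted.

The *hierarchical variational inequality problem* (HVIP) asks for $\bar x\in Z$ such that
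$$\langle\exp_{\bar x}^{-1}f(\bar x),\exp_{\bar x}^{-1}y\rangle\le0,\quad\forall y\in Z. \tag{3.1}$$

The following facts are standard (compare [9, 19]). We prove them for completeness.

**Proposition 3.1.**

(a) *Each $J_\lambda^A$ is single-valued and nonexpansive.*

(b) *If $y_k\to y$, $v_k\in A(y_k)$ and $\|v_k\|\to0$, then $y\in Z$.*

(c) *HVIP (3.1) has exactly one solution.*

*Proof.* (a) Let $x\in J^A_\lambda(x')$ and $y\in J^A_\lambda(y')$ with $x\ne y$. For $u=\exp_x^{-1}x'$ and $v=\exp_y^{-1}y'$, the fraction in (2.2) is nonpositive by monotonicity. Hence $d(x,y)\le d(x',y')$, which gives both claims.

(b) Let $w=J^A_1(y)$, so that $\exp_w^{-1}y\in A(w)$. Monotonicity gives
$$\langle\exp_w^{-1}y,\exp_w^{-1}y_k\rangle\le\|v_k\|\,d(y_k,w).$$
In the limit, $d^2(w,y)\le0$. Thus $w=y$ and $\mathbf 0\in A(y)$.

(c) The set $Z=\operatorname{Fix}(J^A_1)$ is closed. It is also geodesically convex: if $w$ lies on the geodesic segment between two points of $Z$, then $J^A_1(w)$ is no farther than $w$ from either endpoint, and so equals $w$.

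Let $P(x)$ be a point of $Z$ nearest to $x$. Differentiating the distance to $x$ along geodesics in $Z$ issuing from $P(x)$ gives
$$\langle\exp_{P(x)}^{-1}x,\exp_{P(x)}^{-1}y\rangle\le0,\quad\forall y\in Z.$$
As in (a), inequality (2.2) shows that $P$ is nonexpansive. So $P\circ f$ is a weak contraction, and its fixed point solves (3.1). For two distinct solutions $x,y$, (2.2) would give $d(x,y)\le d(f(x),f(y))$, which is impossible. □

From now on, $\bar x$ denotes the solution of (3.1).

**Special cases.** The bilevel variational inequalities of [4] correspond to $A=B+N_C$, where $B$ is a single-valued monotone field and $N_C$ is the normal cone of a closed geodesically convex set. The bilevel optimization problems correspond to $A=\partial F$ and $f(x)=\exp_x(-\nabla G(x))$, where $F$ and $G$ are the geodesically convex lower and upper objectives and $F=+\infty$ off the constraint set. The results below apply whenever these data satisfy the standing assumptions.

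## 4. Implicit Methods

For $t\in[0,1]$ and $\lambda>0$, define
$$f_t(x):=\exp_xt\exp_x^{-1}f(x),\qquad T_{\lambda,t}:=J^A_\lambda\circ f_t.$$
By the convexity of the distance,
$$d(f_t(x),f_t(y))\le(1-t)d(x,y)+t\,d(f(x),f(y))\le d(x,y)-t\psi(d(x,y)). \tag{4.1}$$

**Proposition 4.1.** *For $\lambda>0$ and $t\in(0,1]$, the mapping $T_{\lambda,t}$ has exactly one fixed point $x_{\lambda,t}$.*

*Proof.* By (4.1) and Proposition 3.1(a), it is a weak contraction with comparison function $t\psi$. Apply Lemma 2.2. □

The two implicit methods of [4] are the paths $y_\lambda=x_{\lambda,1}$ and, for fixed $\lambda$, $x_t=x_{\lambda,t}$. That is,
$$y_\lambda=J^A_\lambda(f(y_\lambda)),\qquad x_t=J^A_\lambda\big(\exp_{x_t}t\exp_{x_t}^{-1}f(x_t)\big).$$

All our convergence results come from the following estimate.

**Lemma 4.2.** *Under the standing assumptions, for every $r>0$ there is $\delta>0$ such that*
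$$d(T_{\lambda,t}(x),\bar x)\le\max\{r,\ d(x,\bar x)-\delta t\} \tag{4.2}$$
*for all $x\in\mathbb M$, $\lambda>0$ and $t\in[0,1]$ with $t\le\delta\lambda^2$.*

*Proof.* Suppose that this fails for some $r>0$. For $\delta=1/k$, choose a counterexample $x_k,\lambda_k,t_k$, and put
$$z_k=f_{t_k}(x_k),\qquad y_k=J^A_{\lambda_k}(z_k),\qquad a_k=d(x_k,\bar x),\qquad b_k=d(y_k,\bar x).$$
Then
$$t_k/\lambda_k^2\le 1/k,\qquad b_k>r,\qquad b_k>a_k-t_k/k. \tag{4.3}$$
Since $v_k:=\lambda_k^{-1}\exp_{y_k}^{-1}z_k\in A(y_k)$ and $\mathbf 0\in A(\bar x)$, monotonicity gives
$$\langle\exp_{y_k}^{-1}z_k,\exp_{y_k}^{-1}\bar x\rangle\le0. \tag{4.4}$$
We use (4.4) once in (2.2) and once in (2.1).

Apply (2.2) to the points $y_k,\bar x$ and the vectors $\exp_{y_k}^{-1}z_k$, $t_k\exp_{\bar x}^{-1}f(\bar x)$. Their exponentials are $f_{t_k}(x_k)$ and $f_{t_k}(\bar x)$, so (4.1) and (4.4) yield
$$b_k\le a_k-t_k\psi(a_k)+t_k\varepsilon_k,\qquad\text{where}\quad\varepsilon_k:=\frac{\langle\exp_{\bar x}^{-1}f(\bar x),\exp_{\bar x}^{-1}y_k\rangle}{b_k}.$$
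Comparing with (4.3), we see that $t_k>0$ and
$$\psi(a_k)<\varepsilon_k+1/k,\qquad r<b_k\le a_k+\max\{\varepsilon_k,0\}. \tag{4.5}$$
Since $\varepsilon_k\le K:=d(\bar x,f(\bar x))$ and $\psi$ tends to infinity, (4.5) shows that $\{a_k\}$ and $\{b_k\}$ are bounded.

Next, by (4.1) and (4.3),
$$d(z_k,\bar x)\le d(z_k,f_{t_k}(\bar x))+t_kK\le a_k+t_kK\le b_k+t_k(K+1).$$
Hence (2.1) and (4.4) yield
$$\lambda_k^2\|v_k\|^2=d^2(y_k,z_k)\le\big(b_k+t_k(K+1)\big)^2-b_k^2=O(t_k).$$
As $t_k/\lambda_k^2\to0$, it follows that $\|v_k\|\to0$.

Pass to a subsequence along which $y_k\to y$. Then $d(y,\bar x)\ge r$, and $y\in Z$ by Proposition 3.1(b). By (3.1), $\lim\varepsilon_k\le0$. The first part of (4.5) now gives $\psi(a_k)\to0$, so $a_k\to0$. The second part then gives $r\le0$, a contradiction. □

**Theorem 4.3.** *Under the standing assumptions, $x_{\lambda,t}\to\bar x$ as $t/\lambda^2\to0$ with $t\in(0,1]$. In particular:*

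(a) *$y_\lambda\to\bar x$ as $\lambda\to\infty$;*

(b) *for each fixed $\lambda>0$, $x_t\to\bar x$ as $t\to0^+$.*

*Proof.* Given $r>0$, take $\delta$ from Lemma 4.2. If $0<t\le\delta\lambda^2$, then
$$d(x_{\lambda,t},\bar x)\le\max\{r,\ d(x_{\lambda,t},\bar x)-\delta t\}.$$
This forces $d(x_{\lambda,t},\bar x)\le r$. □

Assertions (a) and (b) together are [4, Theorem 4.2].

## 5. Explicit Methods

**Algorithm 5.1.** Starting from any $x_1\in\mathbb M$, set
$$x_{n+1}:=J^A_{\lambda_n}\big(\exp_{x_n}\alpha_n\exp_{x_n}^{-1}f(x_n)\big)=T_{\lambda_n,\alpha_n}(x_n),\quad\forall n\in\mathbb N,$$
where $\alpha_n\in[0,1]$ and $\lambda_n>0$ satisfy

(i) $\sum_{n=1}^\infty\alpha_n=+\infty$;

(ii) $\lim_{n\to\infty}\alpha_n/\lambda_n^2=0$.

**Theorem 5.2.** *Under the standing assumptions, the sequence generated by Algorithm 5.1 converges to the solution $\bar x$ of HVIP (3.1).*

*Proof.* Given $r>0$, take $\delta$ from Lemma 4.2, and choose $N$ such that $\alpha_n\le\delta\lambda_n^2$ for all $n\ge N$. By (4.2) and induction,
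$$d(x_{n+1},\bar x)\le\max\Big\{r,\ d(x_N,\bar x)-\delta\sum_{j=N}^n\alpha_j\Big\},\quad\forall n\ge N.$$
By (i), the right-hand side equals $r$ for all large $n$. □

**Remark 5.3.** (a) Condition (ii) holds if $\alpha_n\to0$ and $\inf\lambda_n>0$. Thus Theorem 5.2 contains [4, Theorem 5.2], and (1.1) is unnecessary. For constant $f$, the latter fact is known from [16].

(b) Condition (ii) also allows $\lambda_n\to0$, and it allows $\alpha_n\equiv1$ when $\lambda_n\to\infty$. We use it because it lets one lemma cover all the methods, and we claim no priority for it. For viscosity iterations with vanishing resolvent parameters in linear spaces, see [21].

We turn to the inexact method.

**Algorithm 5.4.** Let $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in Algorithm 5.1, and let $0\le\eta_n\to0$. Starting from any $w_1\in\mathbb M$, choose $\bar u_n\in\mathbb M$ with
$$d\big(\bar u_n,\ \exp_{w_n}\alpha_n\exp_{w_n}^{-1}f(w_n)\big)\le\eta_n\alpha_n,$$
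and set $w_{n+1}:=J^A_{\lambda_n}(\bar u_n)$.

In [4], the distance on the left is written $\|e_n\|$, and it is assumed that $\|e_n\|/\alpha_n\to0$. The next result therefore contains [4, Theorem 5.6].

**Theorem 5.5.** *Under the standing assumptions, every sequence generated by Algorithm 5.4 converges to $\bar x$.*

*Proof.* Given $r>0$, take $\delta$ from Lemma 4.2. For all large $n$, we have $\alpha_n\le\delta\lambda_n^2$ and $\eta_n\le\min\{r,\delta/2\}$. Since $J^A_{\lambda_n}$ is nonexpansive, (4.2) gives
$$d(w_{n+1},\bar x)\le d(T_{\lambda_n,\alpha_n}(w_n),\bar x)+\eta_n\alpha_n\le\max\Big\{2r,\ d(w_n,\bar x)-\frac{\delta}{2}\alpha_n\Big\}.$$
The induction in the proof of Theorem 5.2 shows that $d(w_n,\bar x)\le2r$ for all large $n$. □

## 6. Examples

The first example explains why we made the assumption on the resolvents explicit.

**Example 6.1.** Let $\mathbb M=\mathbb R$ and $f\equiv0$. Put $A(x)=\{0\}$ for $x>0$ and $A(x)=\emptyset$ otherwise. Then $A$ is monotone and $Z=(0,+\infty)$, but the resolvents are defined only on $Z$. The choice $x_1=1$, $\lambda_n=1$, $\alpha_n=1/(n+1)$ satisfies (i), (ii) and (1.1). It produces $x_n=1/n$, whose limit is not in $Z$.

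The second example shows that the exponent $2$ in Lemma 4.2 cannot be lowered. We make no such claim for the convergence theorems.

**Example 6.2.** Let $\mathbb M=\mathbb C$ with the Euclidean metric, $A(x)=\{ix\}$ and $f\equiv1$. The standing assumptions hold, $\bar x=0$, and
$$T_{\lambda,t}(x)=\frac{(1-t)x+t}{1+i\lambda}.$$
For $t=\lambda^2\le1$, we get $|T_{\lambda,t}(1/2)|=\frac12\sqrt{1+\lambda^2}>\frac12$. So (4.2) fails at $x=r=1/2$ for every $\delta>0$, although $t/\lambda^s\to0$ as $\lambda\to0$ for each $s<2$.
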